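# EQUILIBRIA IN COMPLETE METRIC SPACES VIA THE HARMONIC SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the equilibrium version of Ekeland's variational principle due to Amini-Harandi, Ansari and Farajzadeh. The assumptions are theirs: the space is complete, and the bifunction vanishes on the diagonal, satisfies the triangle inequality, has closed perturbed level sets and is bounded below along one section. At time $n$ we take an admissible step of length at least $1/n$ if there is one, and otherwise we wait. Since the harmonic series diverges, the limit is the required point. We also record direct proofs of their existence theorems for equilibria on compact sets and, under coercivity, on closed subsets of Heine–Borel spaces.

*Mathematics Subject Classification:* 49J40, 58E30, 54E50.

*Key words and phrases:* Equilibrium problem, Ekeland's variational principle, complete metric space, harmonic series.

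## 1. Introduction

Given a nonempty set $D$ and a bifunction $f:D\times D\to\mathbb R$, the equilibrium problem asks for a point $\bar x\in D$ with

$$\text{(EP)}\qquad f(\bar x,y)\ge 0,\quad\forall y\in D.$$

For $f(x,y)=\phi(y)-\phi(x)$ this is the minimization of $\phi$, for which Ekeland's principle [8, 9] supplies approximate solutions. Oettli and Théra [14] and Bianchi, Kassay and Pini [3] carried the principle over to bifunctions that satisfy the triangle inequality and are lower semicontinuous in the second variable. Amini-Harandi, Ansari and Farajzadeh [1, Theorem 2.1] showed that semicontinuity can be replaced by closedness of the sets

$$F(x)=\{y\in D: f(x,y)+\varepsilon d(x,y)\le 0\}.$$

The usual direct proofs of such principles solve an auxiliary optimization problem approximately at each stage. In one family of proofs, $x_{n+1}$ nearly minimizes a function over $F(x_n)$, and one shows that these sets shrink to a point [1, 3, 9]. In a second family, $x_{n+1}$ is nearly as far from $x_n$ as $F(x_n)$ allows. This approach is associated with the theorem of Dancs, Hegedüs and Medvegyev [7] (see Bao and Théra [2, Theorem 4.5]) and with the "long orbit or empty value" principle (see Ivanov, Kamburova and Zlateva [11] and Kamburova [12]). One can also use Zorn's lemma or transfinite induction [8, 10], or invoke a scalar principle for $f(x_0,\cdot)$, as Cobzaş does in [5].

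The second family is the closest to our proof. The ordering, the bound on the length of a chain and the passage to the limit are all classical. Our contribution is a rule for choosing the next point that makes the auxiliary optimization problems, and the estimates on their values, unnecessary. We do not know of an earlier use of this rule for Ekeland's principle.

Section 2 proves [1, Theorem 2.1] at full strength, compares the proof with earlier ones, and treats (EP) on compact sets. Section 3 treats the coercive case. The existence theorems are included for completeness, and their method is known.

## 2. The Variational Principle and Equilibria on Compact Sets

The *length* of a sequence $\{x_n\}_{n\ge0}$ in a metric space is $\sum_{n\ge1}d(x_{n-1},x_n)$. We use only two outside facts: a sequence of finite length is Cauchy, and $\sum 1/n=\infty$.

**Theorem 2.1** ([1, Theorem 2.1]). *Let $(M,d)$ be a complete metric space, $D\subseteq M$ nonempty and closed, and $\varepsilon>0$. Suppose that $f:D\times D\to\mathbb R$ satisfies:*

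(i) *$\{y\in D:f(x,y)+\varepsilon d(x,y)\le0\}$ is closed for each $x\in D$;*

(ii) *$f(x,x)=0$ for each $x\in D$;*

(iii) *$f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z\in D$.*

*Then for each $x_0\in D$ with $\inf_{y\in D}f(x_0,y)>-\infty$ there is $\bar x\in D$ such that*

$$\begin{cases} f(x_0,\bar x)+\varepsilon d(x_0,\bar x)\le0,\\ f(\bar x,y)+\varepsilon d(\bar x,y)>0,\quad\forall y\in D\setminus\{\bar x\}.\end{cases}$$

*Proof.* For $x,y\in D$, write $x\preceq y$ if $\varepsilon d(x,y)\le -f(x,y)$. If $z_0\preceq z_1\preceq\dots\preceq z_n$, then by (iii)

$$\varepsilon d(z_0,z_n)\le\varepsilon\sum_{k=1}^n d(z_{k-1},z_k)\le -f(z_0,z_n).\tag{2.1}$$

Hence $\preceq$ is transitive and, as $f(x_0,\cdot)$ is bounded below, every sequence $x_0\preceq x_1\preceq\cdots$ has finite length.

For $n=1,2,\dots$, choose $x_n\succeq x_{n-1}$ with $d(x_{n-1},x_n)\ge 1/n$ if such a point exists. Otherwise put $x_n=x_{n-1}$, so that $x_n\succeq x_{n-1}$ by (ii). This sequence has finite length, so it converges to some $\bar x\in D$. Since $x_n\preceq x_m$ for $m\ge n$, (i) gives $x_n\preceq\bar x$ for all $n$. The case $n=0$ is the first assertion.

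If the second assertion fails, then $\bar x\preceq y$ for some $y\ne\bar x$. For all large $n$ we then have $x_{n-1}\preceq y$ and $d(x_{n-1},y)\ge1/n$, because $d(x_{n-1},y)\to d(\bar x,y)>0$. By our rule, $d(x_{n-1},x_n)\ge1/n$ for all large $n$. The sequence therefore has infinite length, a contradiction. ∎

**Remark 2.1.** The proof in [1] introduces the values $v(x_n)=\inf_{z\in F(x_n)}f(x_n,z)$ and shows inductively that they are finite. It then selects approximate minimizers, derives a recursive inequality for the $v(x_n)$, converts it into a bound on $\operatorname{diam}F(x_n)$, and applies Cantor's intersection theorem. Minimizing the single function $f(x_0,\cdot)$ shortens the computation, but retains the infima, the diameter estimate and the intersection argument.

Proofs in the second family introduce instead the radii $r_n=\sup_{y\in F(x_n)}d(x_n,y)$. They require a step of length at least $r_n-2^{-n}$, as in [2, (4.4)], or $\frac12\min\{1,r_n\}$, as in [12, Example 5.5], which follows [11]. They deduce that $r_n\to0$, and from this the maximality of the limit.

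The proof above forms no infimum, supremum or diameter over $F(x_n)$, and has no step showing that these sets shrink. Its thresholds are fixed in advance, independently of $f$, $\varepsilon$ and $D$. Finite length gives both the existence of the limit and its maximality.

Any positive thresholds $\delta_n\to0$ with $\sum\delta_n=\infty$ can replace $1/n$. The next example shows that divergence is needed, so the customary choice $2^{-n}$ would fail.

**Example 2.1.** Let $\delta_n>0$ and $s=\sum\delta_n<\infty$. Take $D=[0,s+1]$, $f(x,y)=x-y$, $\varepsilon=1$ and $x_0=0$. The assumptions of Theorem 2.1 hold, and $\preceq$ is the usual order. The sequence $x_n=\delta_1+\dots+\delta_n$ obeys the rule with thresholds $\delta_n$ and converges to $s$. However, only $s+1$ satisfies the conclusion.

As in [1], the principle yields exact solutions under a descent condition.

**Corollary 2.1** ([1, Corollary 2.1]). *Under the assumptions of Theorem 2.1, including the lower bound at some $x_0$, suppose that each $x\in D$ which does not solve* (EP) *admits $z\in D\setminus\{x\}$ with $f(x,z)+\varepsilon d(x,z)\le0$. Then* (EP) *has a solution.*

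*Proof.* The point $\bar x$ of Theorem 2.1 admits no such $z$. ∎

On compact sets the variational principle can be bypassed. The next result follows from known ideas on cyclic antimonotonicity and the finite intersection property; see Castellani and Giuli [4], Khanh and Quan [13], and Cotrina and Svensson [6].

**Theorem 2.2.** *Let $D$ be a nonempty compact metric space. Suppose that $f:D\times D\to\mathbb R$ satisfies* (iii) *and*

(U) *$U(y)=\{x\in D:f(x,y)\ge0\}$ is closed for each $y\in D$.*

*Then the solution set of* (EP) *is nonempty and compact.*

*Proof.* Fix $p\in D$. Given a nonempty finite set $A\subseteq D$, let $a$ minimize $f(p,\cdot)$ on $A$. By (iii),

$$f(a,y)\ge f(p,y)-f(p,a)\ge0,\quad\forall y\in A.\tag{2.2}$$

Thus the closed sets $U(y)$ have the finite intersection property. Their intersection, which is the solution set, is nonempty and compact. ∎

**Remark 2.2.** In [1, Theorem 2.2], the sets $\{x\in D:f(x,y)+t_nd(x,y)\ge0\}$ are assumed closed for a positive sequence $t_n\downarrow0$. Their intersection over $n$ is $U(y)$, so (U) holds. Hence Theorem 2.2 contains that result.

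## 3. Coercive Problems on Noncompact Sets

In this section $(M,d)$ has the Heine–Borel property, meaning that its closed bounded subsets are compact. We use the coercivity condition of [1]:

(C) There are $c\in M$ and $r\ge0$ such that each $x\in D$ with $d(x,c)>r$ admits $z\in D$ with $d(z,c)<d(x,c)$ and $f(x,z)\le0$.

By Remark 2.2, the following statement contains [1, Theorem 3.1]. The idea of taking a point nearest to $c$ comes from the proof given there.

**Theorem 3.1.** *Let $D$ be a nonempty closed subset of a metric space with the Heine–Borel property. If $f:D\times D\to\mathbb R$ satisfies* (iii), (U) *and* (C), *then* (EP) *has a solution in $K=\{x\in D:d(x,c)\le r\}$.*

*Proof.* Let $A\subseteq D$ be nonempty and finite. The closed set $E=\bigcap_{y\in A}U(y)$ is nonempty by (2.2), which uses only (iii). By the Heine–Borel property, $E$ contains a point $x$ nearest to $c$. If $x\notin K$, take $z$ as in (C). Then

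$$f(z,y)\ge f(x,y)-f(x,z)\ge0,\quad\forall y\in A,$$

so $z$ is a point of $E$ nearer to $c$ than $x$, which is impossible. Thus the closed subsets $U(y)\cap K$ of the compact set $K$ have the finite intersection property. Any point of their intersection solves (EP). ∎
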